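# Online Learning to Diversify I.I.D. Documents without a Model of Diversity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that learn to diversify from preference feedback start from a hand-built model of redundancy and fit its weights. We show that no such model is needed when the candidate documents are independent draws from a fixed, unknown distribution. Our algorithm trains an ordinary relevance perceptron and lets a randomly chosen earlier version of it accept or reject each document. Its guarantee covers every monotone submodular utility whose marginal gains are linear in the document features, with bounded coefficients that may depend arbitrarily on the documents already chosen. After $t$ rounds, a list of $k$ documents has expected utility at least $\rho_k$ times a weighted average of the utilities of the feedback lists, less a dimension-free error of order $1/\sqrt t$. Here $\rho_k>1/2$ for all $k$, and $\rho_k\to1-1/e$. For utilities of curvature $c$, the factor tends to $1-c/e$, although the algorithm is not told $c$. Both limits are optimal: no algorithm improves on them by a constant in $2^{o(k)}$ rounds, even with unlimited computation and a user who always returns a best list.

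**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Coactive Learning, Diversified Retrieval, Submodularity, Correlation Gap

## 1. INTRODUCTION

Whether two documents are redundant depends on who reads them. Take two articles about an interest rate decision, one on mortgages and one on currencies. A casual reader wants at most one of them, while a trader may want both. A recommender therefore has three things to find out: what is relevant, what counts as repetition, and how much repetition the user tolerates.

Raman, Shivaswamy and Joachims [15] showed how to learn diversified rankings from the documents a user reads. They write the utility of a list as a weighted sum of submodular features, such as the coverage of each word, and learn the weights online. The designer must supply these features, and the guarantee applies to utilities that they can express. The possible notions of redundancy are thus fixed before learning begins.

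In this paper we remove that requirement for a news reader whose candidate documents are independent draws from a fixed, unknown distribution. We assume that the utility is monotone and submodular, and that the gain from one more document is linear in that document's features. The coefficients must be bounded, but they may depend in any way on the rest of the list. This class contains all monotone submodular functions on a finite catalog, probabilistic coverage of any number of hidden linear intents, and log-determinant utilities with an unknown, bounded similarity matrix.

Our algorithm never estimates the utility and never runs the greedy algorithm. It uses only relevance scores and independent coin flips. Up to a vanishing error, it secures in expectation a fraction $\rho_k>1/2$ of the utility of the user's feedback lists, and $\rho_k$ tends to $1-1/e$ as the list length $k$ grows (Theorem 3). With optimal feedback and long lists, this matches the worst-case guarantee of a greedy algorithm that is *given* the utility. Weak and noisy feedback gives a smaller fraction of the optimum (Corollary 4). The same algorithm adapts to the amount of diversity the user wants: the limiting fraction is $1-c/e$ at curvature $c$, and about $0.773$ for intents with square-root returns.

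Finally, we show that the limits $1-1/e$ and $1-c/e$ cannot be improved in subexponentially many rounds, whatever the running time (Theorem 6). The proof constructs a submodular function with exponentially many hidden optima. We also show that a dimension-free constant-factor guarantee is impossible if the documents within a corpus may be dependent (Proposition 7).

## 2. RELATED WORK

The closest work is [15], which builds on coactive learning [18]. Its analysis assumes that the utility of a list is linear in known list features. So do its extension to populations of users [14], linear submodular bandits [25], and the recent optimal regret bounds for online inverse optimization [10, 17]. The bounds of [15] allow arbitrary corpora, which ours do not, and for short lists the greedy factor is larger than $\rho_k$. In exchange we cover classes of utilities for which an exact linear model needs exponentially many features.

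Other methods avoid a parametric model by observing utility values [12, 13, 20]. In particular, Ross et al. [16] build lists by sampling repeatedly from one learner. They evaluate the utility during training and compete with the best list of policies from a class. We observe no values, and our benchmark is a list chosen separately for each corpus. From polynomially many sampled values, submodular functions can in general be neither learned [5] nor optimized [6] within a constant factor.

We use several known ideas. Matching the mean features of a demonstrator comes from apprenticeship learning [1]. It is also the principle behind herding [23] and calibrated recommendation [19]. The loss from sampling independently is the correlation gap [3, 8], and the factor $\gamma_k$ below appears in [24]. Replacing a joint choice by independent decisions with the same marginals is familiar from auction design [4]. The factor $1-c/e$ [21] and the Poisson concavity ratio [7] are known thresholds for maximizing a *given* function. Our contribution on the algorithmic side is to turn a perceptron into such independent decisions on unseen documents, and to show that this suffices for the whole class at once. Our lower bound extends the single hidden optimum of [11, 22] to exponentially many overlapping ones. Balcan and Harvey [5] hide many sets of unusually low value, whereas we need sets of high value.

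## 3. LEARNING PROBLEM AND MODEL

On day $t=1,2,\dots$ the system receives a corpus $\mathbf x_t$ of $n$ documents. We assume **i.i.d. documents**: they are independent draws from an unknown distribution $P$, and independent of everything on earlier days. The system presents a list $\mathbf y_t$ of $k<n$ of them. As in [15], we identify a ranking with its top $k$ documents.

The user's reading then yields a **feedback list** $\bar{\mathbf y}_t$ of $k$ documents from $\mathbf x_t$, for example by moving the articles she read to the top. The feedback may depend arbitrarily on $\mathbf x_t$, $\mathbf y_t$ and the past. It is all that the system learns about her.

Two articles may be identical, so the utility $U$ is defined on finite multisets. Write $U(d\mid S)=U(S+d)-U(S)$. Throughout, $U$ is measurable and **monotone submodular**, meaning that $U(\emptyset)=0$ and

$$0\le U(d\mid S')\le U(d\mid S)\qquad\text{for all } d \text{ and all } S\subseteq S'.$$

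Let $OPT$ be the expected utility of the best $k$ documents in a corpus.

Our main theorem makes no assumption on the quality of the feedback. To compare with $OPT$, we call the feedback **$\alpha$-informative on average**, for $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if

$$\mathbf E\,U(\bar{\mathbf y}_t)-\mathbf E\,U(\mathbf y_t)\ \ge\ \alpha\big(OPT-\mathbf E\,U(\mathbf y_t)\big)-\xi_t .\tag{1}$$

Each feedback condition in [15] implies (1), with $\xi_t$ the positive part of the expected slack. The **regret** against a fraction $\nu$ of the optimum is

$$REG_T(\nu):=\frac1T\sum_{t=1}^T\big(\nu\cdot OPT-\mathbf E\,U(\mathbf y_t)\big).$$

## 4. MODELING RELEVANCE ALONE

Each document has a feature vector $\phi(d)\in\mathbf R^m$. For a list we use only the sum $\phi(S)=\sum_{d\in S}\phi(d)$, which is the LIN representation of [15]. Fix $r\in[2,\infty)$, let $\|\cdot\|$ be the $\ell_r$ norm and $\|\cdot\|_*$ its dual, and assume $\|\phi(d)\|\le R$. For $r=2$, the features may lie in any separable Hilbert space.

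We say that $U$ has **$(W,\epsilon)$-linear marginals** if for every $S$ with $|S|<k$ there is a vector $\mathbf w_S$ such that

$$\|\mathbf w_S\|_*\le W\qquad\text{and}\qquad\big|U(d\mid S)-\mathbf w_S^\top\phi(d)\big|\le\epsilon\quad\text{for all } d.\tag{2}$$

In words, whatever the user has already read, the features can express what is relevant to her next. The map $S\mapsto\mathbf w_S$ is her notion of diversity, and we assume no form for it. The following examples have $\epsilon=0$.

**Arbitrary utilities on a catalog.** Let the documents be $1,\dots,m$, with the standard basis vectors as features. Let $U(S)$ be any monotone submodular function of the set of distinct documents in $S$. Then (2) holds with $r=2$ and $W=\sqrt m\,\max_dU(\{d\})$. An exact linear model of list utility for this class needs at least $\binom mk$ features, because every small enough perturbation of $\sqrt{|S|}$ on the $k$-sets remains monotone and submodular.

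**Hidden intents.** An intent is a vector $\mathbf u$ with $\mathbf u^\top\phi(d)\in[0,1]$ for all $d$. Each document satisfies it independently with this probability, in the spirit of [2]. Let $X_{\mathbf u}(S)$ count the documents of $S$ that do. For an unknown finite measure $\mu$, put

$$U(S)=\int\mathbf E\,F_{\mathbf u}\big(X_{\mathbf u}(S)\big)\,d\mu(\mathbf u),\tag{3}$$

where each $F_{\mathbf u}$ is an unknown concave nondecreasing function with $F_{\mathbf u}(0)=0$ and $F_{\mathbf u}(1)=1$. Then (2) holds with

$$\mathbf w_S=\int\mathbf u\;\mathbf E\big[F_{\mathbf u}(X_{\mathbf u}(S)+1)-F_{\mathbf u}(X_{\mathbf u}(S))\big]\,d\mu(\mathbf u),\qquad W=\int\|\mathbf u\|_*\,d\mu(\mathbf u).$$

For Boolean features, the LIN, MAX and square-root models of [15] and their combinations are the case where $\mu$ is supported on the basis vectors. For nonnegative features with finitely many values, these models satisfy (2) once each feature is replaced by its threshold indicators.

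**An unknown similarity.** Let the documents be vectors in the Euclidean unit ball. Let $U(S)=\log\det(I+\sum_{d\in S}Bdd^\top B^\top)$ for an unknown $B$ with $\|B^\top B\|_F\le1/2$. Then $U(d\mid S)=\log(1+d^\top C_Sd)$ for some $0\preceq C_S\preceq B^\top B$. Expanding the logarithm gives (2) with $\phi(d)=\bigoplus_{j\ge1}(dd^\top)^{\otimes j}/j$ and $\mathbf w_S=\bigoplus_{j\ge1}(-1)^{j+1}C_S^{\otimes j}$. We may take $r=2$, $R=2$ and $W=1$, and run the algorithm in kernel form.

The value of (2) is that, for independently sampled documents, the mean feature vector determines the expected utility. For a distribution $\pi$ on documents, let $V_j(\pi)$ be the expected utility of $j$ independent draws from $\pi$.

LEMMA 1. *The sequence $V_j(\pi)$ is nondecreasing and concave in $j$, with $V_0(\pi)=0$. Under (2), $V_1(\pi)\le WR+\epsilon$, and for all $j\le k$ and all $\pi,\pi'$,*

$$|V_j(\pi)-V_j(\pi')|\le j\big(W\|\mathbf E_\pi\phi-\mathbf E_{\pi'}\phi\|+2\epsilon\big).$$

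PROOF. The increment $V_{j+1}-V_j$ is the expected gain of a new draw given $j$ earlier ones. It is therefore nonnegative and nonincreasing in $j$. The bound on $V_1$ is (2) with $S=\emptyset$.

For the last claim, change the draws from $\pi$ to $\pi'$ one at a time. Given the other $j-1$ documents $S$, one such step changes the expected utility by $\mathbf E_{\pi'}U(d\mid S)-\mathbf E_\pi U(d\mid S)$. By (2) and Hölder's inequality, this is at most $W\|\mathbf E_\pi\phi-\mathbf E_{\pi'}\phi\|+2\epsilon$ in absolute value. □

We next measure what is lost by sampling independently. Let $Y$ be a random list of $k$ documents with finitely many possible values, and let $\pi_Y$ be the distribution of a uniformly random member of $Y$. Let $N$ be Poisson with mean $k$. We say that $U$ has **sampling ratio** $\rho\in(0,1]$ if, for every such $Y$,

$$\mathbf E\,V_{\min(N,k)}(\pi_Y)\ \ge\ \rho\;\mathbf E\,U(Y).\tag{4}$$

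Define, with $0^0=1$,

$$\rho_k=\mathbf E\Big[1-\big(1-\tfrac1k\big)^{\min(N,k)}\Big],\qquad\gamma_k=\frac{\mathbf E\min(N,k)}k=1-\frac{k^ke^{-k}}{k!}\ \ge\ 1-\frac1{\sqrt{2\pi k}}.$$

The utility has **curvature at most $c$** if $U(d\mid S)\ge(1-c)U(\{d\})$ for all $d$ and $S$. The **Poisson concavity ratio** [7] of $F$ is $\kappa(F)=\inf_{\lambda>0}\mathbf E\,F(\mathrm{Poi}(\lambda))/F(\lambda)$, where $F$ is interpolated linearly between integers.

We will twice use the standard fact that, for concave nondecreasing $g$ on the nonnegative integers,

$$\mathbf E\,g(\mathrm{Bin}(\ell,\theta))\ \ge\ \mathbf E\,g(\mathrm{Poi}(\ell\theta)).\tag{5}$$

To see it, replace the Bernoulli summands by Poisson ones in turn. Each replacement can only lower the expectation, since $g(i+j)\le g(i)+j\,(g(i+1)-g(i))$ for all $j\geq 0$, with equality for $j\in\{0,1\}$.

LEMMA 2. *(a) Every monotone submodular $U$ has sampling ratio $\rho_k$. Moreover, $\rho_k>1/2$ and $\gamma_k(1-1/e)\le\rho_k\le1-1/e$.*

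*(b) If $U$ has curvature at most $c\in[0,1]$, it has sampling ratio $\gamma_k(1-c/e)$.*

*(c) If $U$ has the form (3) with $\kappa(F_{\mathbf u})\ge\kappa>0$ for all $\mathbf u$, it has sampling ratio $\gamma_k\kappa$.*

PROOF. Write $V_j=V_j(\pi_Y)$.

(a) We follow the usual argument, as in [16]. For any $S$, we have $U(Y)\le U(S)+\sum_{d\in Y}U(d\mid S)$. Let $S$ consist of $j$ draws from $\pi_Y$, independent of $Y$. Taking expectations gives

$$\mathbf E\,U(Y)\le V_j+k(V_{j+1}-V_j).$$

By induction, $V_j\ge(1-(1-1/k)^j)\,\mathbf E\,U(Y)$, which proves (4).

The upper bound on $\rho_k$ follows from $\mathbf E(1-1/k)^N=1/e$. Concavity of $j\mapsto1-(1-1/k)^j$ gives $\rho_k\ge\gamma_k(1-(1-1/k)^k)\ge\gamma_k(1-1/e)$. This exceeds $1/2$ for $k\ge4$. Direct evaluation gives $\rho_1\approx0.632$, $\rho_2\approx0.581$ and $\rho_3\approx0.580$.

For the other two parts, concavity of $V_j$ gives $\mathbf E\,V_{\min(N,k)}\ge\gamma_kV_k$. It remains to bound $V_k$.

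(b) Write $U=U_0+U_1$ with $U_0(S)=(1-c)\sum_{d\in S}U(\{d\})$. Then $U_1$ is monotone submodular, and $U_1\le cU$ because $U_0\ge(1-c)U$. The additive part $U_0$ has the same expectation on $Y$ as on $k$ draws from $\pi_Y$. Applying the argument of (a) to $U_1$ gives

$$V_k\ge\mathbf E\,U_0(Y)+(1-1/e)\,\mathbf E\,U_1(Y)\ge(1-c/e)\,\mathbf E\,U(Y).$$

(c) Fix $\mathbf u$ and let $\lambda=\mathbf E\,X_{\mathbf u}(Y)$. By Jensen's inequality, this intent contributes at most $F_{\mathbf u}(\lambda)$ to $\mathbf E\,U(Y)$. It contributes $\mathbf E\,F_{\mathbf u}(\mathrm{Bin}(k,\lambda/k))$ to $V_k$, which is at least $\kappa F_{\mathbf u}(\lambda)$ by (5). Integrate over $\mu$. □

For example, $\rho_5\approx0.585$. The square root has $\kappa\approx0.773$, and $F(j)=\min(j,\ell)$ has $\kappa=\gamma_\ell$ [7].

## 5. ONLINE LEARNING ALGORITHM

Lemma 2 suggests sampling from the user's reading history. Those articles are no longer on offer, however, and today's corpus need not contain anything close to them. By Lemma 1, it is enough to select today's documents independently and with the right mean features. Section 5.1 shows how to do this, and Section 5.2 derives a regret bound.

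### 5.1 Jury Perceptron

A relevance perceptron matches the user's mean features over time, but each of its lists may be redundant. Suppose there are $k$ topics, the features are topic indicators, and the corpus is large. Any weight vector with distinct entries then fills the list with a single topic. The topics receive the right shares only across days.

Algorithm 1, the **Jury Perceptron**, converts this variety across days into variety within a list. It runs the perceptron in the background and does not present its list $\hat{\mathbf y}_t$. From each day $s$ it keeps a **judge**, consisting of that day's weight vector $\mathbf v_s$ and the score $\tau_s$ that a document needed to enter the top $k$. Every new document is examined by its own randomly drawn judge.

The score of $d$ under $\mathbf v$ is $\mathbf v^\top\phi(d)$. To break ties, we attach an independent uniform tag from $[0,1]$ to each document and compare (score, tag) pairs lexicographically. From now on the tag is part of the document and of its score.

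For an integer $p\ge1$, day $t$ receives the weight $a_t=\binom{t+p-1}{p}$, so that $Z_t:=\sum_{s\le t}a_s=\binom{t+p}{p+1}$. Let $J$ be the gradient of $\frac12\|\cdot\|^2$. For $r=2$ it is the identity.

**Algorithm 1** Jury Perceptron.

```
Initialize Θ_0 ← 0
for t = 1, 2, ... do
  Observe x_t
  if t > 1, for each d in x_t independently do
    Draw s from {1, ..., t−1} with probability a_s / Z_{t−1}
    Accept d if its score under v_s exceeds τ_s
  Present y_t ← the first k accepted documents, padded arbitrarily if fewer
  Obtain feedback ȳ_t
  v_t ← J(Θ_{t−1})
  ŷ_t ← the k documents of x_t with the highest scores under v_t
  τ_t ← the k-th highest score under v_t among the first n−1 documents of x_t
  Update: Θ_t ← Θ_{t−1} + a_t (φ(ȳ_t) − φ(ŷ_t))
```

A round takes $2n$ inner products and stores one more judge. The algorithm does not use $W$, $\epsilon$, $\rho$ or the time horizon. The following theorem therefore applies to a single run simultaneously for all the utilities it describes. Its bound has no explicit dependence on $n$ or $m$.

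THEOREM 3. *Let the documents be i.i.d. with $\|\phi(d)\|\le R$. Let $U$ be monotone submodular, with $(W,\epsilon)$-linear marginals and sampling ratio $\rho$. Then for any feedback and every $t\ge1$, Algorithm 1 satisfies*

$$\mathbf E\,U(\mathbf y_{t+1})\ \ge\ \rho\sum_{s=1}^t\frac{a_s}{Z_t}\,\mathbf E\,U(\bar{\mathbf y}_s)\;-\;7kWR\sqrt{\frac{(r-1)(p+1)}t}\;-\;3k\epsilon.\tag{6}$$

*One may always take $\rho=\rho_k$, or any other value that Lemma 2 provides for $U$.*

PROOF. Let $\mathcal F_s$ be the history up to the end of day $s$, and write $\mathbf E_s$ for expectation given $\mathcal F_s$. Put $\lambda_s=a_s/Z_t$ and $\sigma^2=\sum_{s\le t}\lambda_s^2$. Then $\sigma\le1$ and

$$\sigma^2\le\frac{a_t}{Z_t}=\frac{p+1}{t+p}\le\frac{p+1}t.\tag{7}$$

*Step 1: each judge imitates the background list.* Let $q_s(d)\in\{0,1\}$ indicate that judge $s$ accepts $d$. Define

$$M_s=n\int q_s\,dP,\qquad\Lambda_s=n\int q_s\,\phi\,dP.$$

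These are the expected number and the expected feature sum of the documents that judge $s$ would accept from a fresh corpus. Both are $\mathcal F_s$-measurable.

Condition on $\mathcal F_{s-1}$, which fixes $\mathbf v_s$. The last document $d_n$ of $\mathbf x_s$ is independent of $\tau_s$, and it belongs to $\hat{\mathbf y}_s$ exactly when $q_s(d_n)=1$. Since the documents are exchangeable,

$$\mathbf E_{s-1}\Lambda_s=n\,\mathbf E_{s-1}\big[\mathbf 1\{d_n\in\hat{\mathbf y}_s\}\,\phi(d_n)\big]=\mathbf E_{s-1}\,\phi(\hat{\mathbf y}_s).\tag{8}$$

Because of the tags, the upper-tail probabilities of the scores are independent and uniform on $[0,1]$. Thus $M_s/n$ is the $k$-th smallest of $n-1$ uniform variables, and it has the $\mathrm{Beta}(k,n-k)$ distribution. Hence

$$\mathbf E_{s-1}M_s=k,\qquad\mathbf E_{s-1}(M_s-k)^2=\frac{k(n-k)}{n+1}\le k.\tag{9}$$

*Step 2: the jury matches the feedback.* With sums over $s\le t$, put

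$$M=\sum_s\lambda_sM_s,\qquad\Lambda=\sum_s\lambda_s\Lambda_s,\qquad\bar\Lambda=\sum_s\lambda_s\,\phi(\bar{\mathbf y}_s).$$

We use the standard smoothness inequality for $\ell_r$ with $r\ge2$ (see, e.g., [9]):

$$\|\mathbf a+\mathbf b\|^2\le\|\mathbf a\|^2+2J(\mathbf a)^\top\mathbf b+(r-1)\|\mathbf b\|^2.\tag{10}$$

The list $\hat{\mathbf y}_s$ maximizes $\mathbf v_s^\top\phi(\cdot)$ over lists of $k$ documents from $\mathbf x_s$. Therefore $J(\Theta_{s-1})^\top(\phi(\bar{\mathbf y}_s)-\phi(\hat{\mathbf y}_s))\le0$. Applying (10) to each update gives

$$\|\Theta_t\|^2\le4(r-1)k^2R^2\sum_sa_s^2.$$

Next let $\mathbf g_s=\Lambda_s-\phi(\hat{\mathbf y}_s)$. By (8), these are martingale differences. By (9), $\mathbf E\|\mathbf g_s\|^2\le R^2\,\mathbf E(M_s+k)^2\le5k^2R^2$. When we apply (10) to their weighted partial sums, the middle terms have mean zero, so

$$\mathbf E\Big\|\sum_sa_s\mathbf g_s\Big\|^2\le5(r-1)k^2R^2\sum_sa_s^2.$$

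Now $\Lambda-\bar\Lambda=(\sum_sa_s\mathbf g_s-\Theta_t)/Z_t$, and the variables $M_s-k$ are also martingale differences. Consequently,

$$\mathbf E\|\Lambda-\bar\Lambda\|\le(2+\sqrt5)\,kR\sqrt{r-1}\;\sigma,\qquad\mathbf E|M-k|\le\sqrt k\,\sigma.\tag{11}$$

*Step 3: from features to utility.* Condition on $\mathcal F_t$ and let $q=\sum_s\lambda_sq_s$. On day $t+1$, the pairs (document, judge) are i.i.d., and document $d$ is accepted with probability $q(d)$. The number $N'$ of accepted documents is therefore $\mathrm{Bin}(n,M/n)$, where $M>0$ almost surely. Given which positions are accepted, their documents are independent draws from $\pi=(n/M)\,qP$, whose mean feature vector is $\Lambda/M$. Padding cannot lower the utility, so

$$\mathbf E_t\,U(\mathbf y_{t+1})\ge\mathbf E_t\,V_{\min(N',k)}(\pi).$$

Let $Y$ equal $\bar{\mathbf y}_s$ with probability $\lambda_s$. Then $\pi_Y$ has mean feature vector $\bar\Lambda/k$, which has norm at most $R$. Put $g(j)=V_{\min(j,k)}(\pi_Y)$. Lemma 1 and $\mathbf E_t\min(N',k)\le M$ give

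$$\begin{aligned}\mathbf E_t\,U(\mathbf y_{t+1})&\ge\mathbf E_t\,g(N')-W\big\|\Lambda-\tfrac Mk\bar\Lambda\big\|-2\epsilon M\\&\ge\mathbf E_t\,g(N')-W\|\Lambda-\bar\Lambda\|-WR\,|M-k|-2\epsilon M.\end{aligned}$$

The function $g$ is concave and nondecreasing, with increments at most $WR+\epsilon$. By (5), replacing $N'$ with a Poisson variable of mean $M$ can only lower its expectation. That variable can be coupled with one of mean $k$ so that their expected distance is $|M-k|$. Using (4), we obtain

$$\mathbf E_t\,g(N')\ge\rho\sum_s\lambda_sU(\bar{\mathbf y}_s)-(WR+\epsilon)\,|M-k|.$$

Finally, take expectations and use (11) and $\mathbf EM=k$. The total error is at most

$$(2+\sqrt5)\,kWR\sqrt{r-1}\,\sigma+(2WR+\epsilon)\sqrt k\,\sigma+2k\epsilon\ \le\ 7kWR\sqrt{r-1}\,\sigma+3k\epsilon.$$

Together with (7), this proves (6). □

The choice $r=2$ corresponds to the perceptron of [15]. For an analogue of their exponentiated algorithm, suppose $\|\phi(d)\|_\infty\le1$, $\|\mathbf w_S\|_1\le W$ and $m\ge8$. Taking $r=\ln m$ allows $R=e$, and the second term of (6) becomes $O(kW\sqrt{p\log m/t})$.

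### 5.2 Regret under Weak and Noisy Feedback

A weakly informative user improves only a little on what she is shown, so poor early lists produce poor early feedback. The increasing weights $a_t$ make the algorithm forget this feedback quickly enough to keep the rate $1/\sqrt T$.

COROLLARY 4. *In the setting of Theorem 3, let the feedback satisfy (1), and suppose that $\Delta:=1-(1+1/p)\rho(1-\alpha)>0$. Then, for $\nu=\alpha\rho/(1-\rho+\alpha\rho)$,*

$$REG_T(\nu)\le\frac1\Delta\left(\frac2T\sum_{t=1}^T\xi_t+15kWR\sqrt{\frac{(r-1)(p+1)}T}+3k\epsilon\right).$$

*For $\rho=\rho_k$ and $p=4$, we have $\Delta>1/5$ for every $\alpha$. For any $\rho$, taking $p\ge2/\alpha$ gives $\Delta\ge\alpha/2$.*

PROOF. Let $b=\rho(1-\alpha)$, so that $\alpha\rho=(1-b)\nu$. Let $e_t=\max\{0,\ \nu\,OPT-\mathbf E\,U(\mathbf y_t)\}$, and let $\mathrm{err}_t$ be the sum of the two error terms in (6). Substituting (1) into (6) gives

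$$e_{t+1}\le\sum_{s\le t}\frac{a_s}{Z_t}\,(b\,e_s+\xi_s)+\mathrm{err}_t.$$

The identity $1/a_t-1/a_{t+1}=p/((p+1)Z_t)$ shows that $\sum_{t\ge s}a_s/Z_t=1+1/p$. Summing over $t<T$ therefore yields

$$\Delta\sum_{t\le T}e_t\le e_1+2\sum_{t\le T}\xi_t+\sum_{t<T}\mathrm{err}_t.$$

Now use $e_1\le OPT\le k(WR+\epsilon)$ and $\sum_{t<T}t^{-1/2}\le2\sqrt T$. The last two claims follow from $\frac54(1-1/e)<\frac45$ and $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$. □

Thus, without slack or misspecification, one setting of the parameters asymptotically secures more than an $\alpha/2$ fraction of the optimum for every $k$ and every $\alpha$. For $\alpha=1$, the fraction is $\rho$ itself.

## 6. LOWER BOUNDS

Algorithm 1 ignores which documents the user reads together, and it relies on the documents being independent. We now ask whether a different algorithm could improve its constant or do without that assumption.

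### 6.1 Can any algorithm do better?

Suppose the user returns an optimal list every day. A learner might hope to extract from these solved examples which documents go well together. To rule this out, we hide so many optimal lists that almost every corpus contains one, while those seen earlier are of no use. The difficulty is that these lists overlap, and rewarding each of them separately can violate submodularity on the overlaps. We repair this with a correction whose value and gradient are small but whose second derivatives are large.

LEMMA 5. *For every $\delta\in(0,1/12)$ there is an $\eta\in(0,\delta]$ with the following property. Let $k\ge1/\eta$, and let $A_1,\dots,A_L$ be any number of $k$-subsets of $[m]$ with $|A_i\cap A_j|\le\eta k$ for $i\ne j$. Then there is a monotone submodular $f:2^{[m]}\to[0,1-4\delta]$ such that*

- *$f(A_i)=1-4\delta$ for every $i$;*
- *$f(S)=1-e^{-|S|/k}$ whenever $|S|\le k$ and $|S\cap A_i|\le\delta k$ for all $i$.*

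PROOF. Put $C=\ln(1/(4\delta))>1$ and $K=\delta^{-2}$. Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,2\delta]$ and to $1$ on $[3\delta,1]$. Define $h$ on $[0,1]$ by $h(0)=0$ and

$$1+h'(z)=\frac1{1-(1-\delta)\int_0^z\psi}.$$

The denominator lies between $\delta$ and $\min(1,\,1-z+4\delta)$. Hence $h$ is twice continuously differentiable, nondecreasing, and zero on $[0,2\delta]$. It satisfies

$$0\le h''\le(1-\delta)(1+h')^2\le K,\qquad1+h(1)\ge\int_0^1\frac{dz}{1-z+4\delta}\ge C.\tag{12}$$

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,1]$.

For $\omega\in[0,1]^m$, let $z_0$, $z_i$ and $z_{ij}$ be the sums of $\omega_d/k$ over $[m]$, $A_i$ and $A_i\cap A_j$, respectively. With $i,j$ ranging over $1,\dots,L$, define

$$H=z_0+\sum_ih(z_i)-Q,\qquad Q=K\sum_{i<j}\chi(z_i)\,\chi(z_j)\,z_{ij}^2.$$

We work on the region $\Omega=\{\omega:z_0\le C+1\}$. Constants in $O(\cdot)$ depend only on $\delta$.

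*Few sets matter at any point.* Call $i$ active if $z_i>\delta$. Let $\ell=\lceil(C+2)/\delta\rceil$, and require $\eta\le2/\ell^2$. If $\ell$ indices were active, inclusion-exclusion over them would give

$$z_0\ge\sum_iz_i-\sum_{i<j}z_{ij}>\ell\delta-\ell^2\eta/2\ge C+1.$$

So fewer than $\ell$ indices are active at each point of $\Omega$. Any term of $H$ that involves an inactive index vanishes there, together with its first two derivatives.

*Derivatives.* Write $D_d=k\,\partial/\partial\omega_d$. Since $z_{ij}\le\eta$, on $\Omega$ we have $Q=O(\eta^2)$, $D_dQ=O(\eta)$, and

$$D_dD_{d'}Q=2K\sum_{i<j}\chi(z_i)\,\chi(z_j)\,\mathbf 1\{d,d'\in A_i\cap A_j\}+O(\eta).$$

Fix $d$ and $d'$, and let $I=\{i:d,d'\in A_i,\ z_i>2\delta\}$. Put $\theta=1+\sum_{i\in I}h'(z_i)\ge1$. Both $D_dH$ and $D_{d'}H$ are at least $\theta-O(\eta)$, and

$$D_dD_{d'}H\le\sum_{i\in I}h''(z_i)-K|I|(|I|-1)+O(\eta).$$

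If $|I|\ne1$, the right side is at most $O(\eta)$, because $h''\le K$. If $|I|=1$, it is at most $(1-\delta)\theta^2+O(\eta)$ by (12). For small enough $\eta$, we thus have throughout $\Omega$

$$D_dH>0,\qquad D_dD_{d'}H\le D_dH\cdot D_{d'}H,\qquad Q\le1/4.$$

It follows that $G=1-e^{-H}$ has positive first derivatives and nonpositive mixed second derivatives on $\Omega$.

*The set function.* Let $f(S)=\min\{G(\mathbf 1_S),\,1-4\delta\}$ if $|S|\le(C+1)k$, and $f(S)=1-4\delta$ otherwise. Since $H\ge z_0-1/4$ on $\Omega$, we have $f(S)=1-4\delta$ whenever $|S|\ge(C+1/4)k$.

It suffices to check monotonicity and submodularity on the quadruples $S$, $S+d$, $S+d'$, $S+d+d'$. If $|S|\ge(C+1/4)k$, all four values are equal. Otherwise, as $k\ge3$, the square spanned by the four points lies in $\Omega$. The required inequalities then hold for $G$ by integration, and taking the minimum with a constant preserves them.

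At $\omega=\mathbf 1_{A_i}$ only $i$ is active, so $H=1+h(1)\ge C$ and $f(A_i)=1-4\delta$. For a set $S$ as in the second claim, no index is active, so $H=|S|/k<C$. □

THEOREM 6. *Fix $\delta\in(0,1/12)$ and $c\in[0,1]$, and let $k$ be sufficiently large in terms of $\delta$. Let $P$ be uniform on a catalog of $m=k^3$ documents with standard basis features, and let $n=\lfloor\delta m/6\rfloor$. Consider any randomized learning algorithm and any $T\le2^{\delta k/2}$. There is a monotone submodular $U$ of curvature at most $c$, with $(\sqrt k,0)$-linear marginals for $r=2$, and a user who always returns an optimal list, such that*

$$OPT\ge1-5\delta\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbf E\,U(\mathbf y_t)\le1-\frac ce+\delta.$$

PROOF. Draw $L=\lceil k(13/\delta)^k\rceil$ independent uniform $k$-subsets $A_i$ of $[m]$, which we call planted sets. A uniform $k$-subset shares at least $j$ elements with a fixed set of size at most $k$ with probability at most

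$$\binom kj\Big(\frac km\Big)^j\le k^{-j}.\tag{13}$$

The family therefore meets the hypothesis of Lemma 5 except with probability $L^2k^{-\eta k}=o(1)$. Here and below, $o(1)$ is as $k\to\infty$, uniformly over algorithms.

*Every corpus contains a planted set.* Each draw repeats an earlier document with conditional probability at most $n/m$. A corpus thus has fewer than $n/2$ distinct documents with probability at most $2^n(n/m)^{n/2}\le e^{-k}$. Given a corpus with at least $n/2$ distinct documents, each $A_i$ lies in it independently with probability at least

$$\Big(\frac{n/2-k}m\Big)^k\ge\Big(\frac\delta{13}\Big)^k.$$

The probability that none does is then at most $e^{-k}$. Let $\mathcal E$ be the event that one of the first $T$ corpora contains no planted set. We have $\Pr(\mathcal E)\le2Te^{-k}=o(1)$.

*The learner does not find one.* Consider a simulated user who returns the planted set of least index in the corpus, using the first copy of each document. If there is none, she returns the first $k$ documents. Let $\mathcal B_t$ be the event that $\mathbf y_t$ shares more than $\delta k$ distinct documents with some $A_i$.

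A planted set returned before day $t$ is independent of $\mathbf x_t$. The probability that $\mathbf x_t$ contains $j=\lceil\delta k\rceil$ of its elements is at most

$$\binom kj\Big(\frac nm\Big)^j\le(e/6)^j\le2^{-\delta k}.$$

Now fix $i$, and repeat the interaction with the same corpora and coins but with index $i$ deleted from the family. The resulting list on day $t$ is independent of $A_i$. If index $i$ was not returned before day $t$ in the original interaction, this list equals $\mathbf y_t$. By (13) and a union bound,

$$\Pr(\mathcal B_t)\le T\,2^{-\delta k}+L\,k^{-\delta k}=o(1).$$

*Fixing the utility.* By averaging, some family satisfies the hypothesis of Lemma 5 and has $\Pr(\mathcal E)+\frac1T\sum_t\Pr(\mathcal B_t)\le\delta$ conditionally on that family. Take its function $f$, and put

$$U(S)=c\,f(\operatorname{supp}S)+(1-c)\,|S|/k,$$

where $|S|$ counts multiplicities. This utility is monotone submodular. Since $f(\{d\})=1-e^{-1/k}\le1/k$, all its marginals lie in $[(1-c)/k,\ 1/k]$. Its curvature is therefore at most $c$, and (2) holds with $W=\sqrt m/k=\sqrt k$ and $\epsilon=0$.

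Every planted set maximizes $U$ among lists of $k$ documents and has utility at least $1-4\delta$. Hence $OPT\ge(1-\delta)(1-4\delta)\ge1-5\delta$.

Let the real user follow the simulated one when a planted set is available, and return any optimal list otherwise. The two interactions agree outside $\mathcal E$. Outside $\mathcal E\cup\mathcal B_t$, Lemma 5 gives

$$U(\mathbf y_t)\le c(1-1/e)+1-c=1-c/e.$$

In all cases $U(\mathbf y_t)\le1$, and the claim follows. □

On these same instances, Corollary 4 with $\alpha=1$ and $p=4$ gives Algorithm 1 an average utility of at least $\gamma_k(1-c/e)\,OPT-O(k^{3/2}/\sqrt T)$. Since $\delta$ is arbitrary, $1-c/e$ is the exact threshold as $k\to\infty$. It can be approached in polynomially many rounds, and exceeding it by a constant takes exponentially many. The case $c=1$ gives $1-1/e$ for the whole class.

### 6.2 Is independence needed?

It is not enough that the corpora be i.i.d. from day to day. If documents within a corpus may be dependent, no dimension-free bound of the form (6) holds with $\rho>3/k$.

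PROPOSITION 7. *For every $k\ge2$ and $T$, there is a distribution on corpora with $n=k^2$, $r=2$ and $R=\sqrt2$ such that the following holds when the corpora are drawn from it independently. For every algorithm, there is a monotone submodular $U$ with $(\sqrt k,0)$-linear marginals and a user who returns optimal lists, such that $OPT=1$ and $\frac1T\sum_t\mathbf E\,U(\mathbf y_t)\le3/k$.*

PROOF. Take $kT$ disjoint batches of $k^2$ documents, and let each corpus be a uniformly random batch. In each batch, choose $k$ special documents independently and uniformly at random as a $k$-subset. Each special document reports its own story, and the rest of the batch reports one common story. Let $U(S)$ be the number of stories in $S$ divided by $k$. The user returns the special documents, so $OPT=1$.

Let $\phi(d)=(1,\mathbf e_d)$. Then (2) holds exactly with $\mathbf w_S=\frac1k(1,-\mathbf 1_{D(S)})$, where $D(S)$ is the set of documents whose story occurs in $S$. For $|S|<k$, we have $\|\mathbf w_S\|^2\le(1+(k-1)k^2)/k^2\le k$.

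On any day, the batch has appeared before with probability at most $1/k$. Otherwise its special documents are independent of the history, and the presented list contains one of them in expectation. Its expected utility is then at most $2/k$. Averaging over the choice of special documents proves the claim. □

## 7. CONCLUSIONS

We showed that, for i.i.d. documents and monotone submodular utilities with linear marginals, a relevance learner and independent sampling suffice to learn diversified lists from implicit feedback. The designer need not specify what is redundant or how much diversity is wanted. As the list length grows, the fraction secured under optimal feedback tends to $1-c/e$ at curvature $c$, and no algorithm exceeds this by a constant in subexponentially many rounds.

We have not determined the best fraction for a fixed small $k$, and we have not evaluated the algorithm empirically. It also remains open how much dependence between documents can be tolerated between the extremes of Theorem 3 and Proposition 7.
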